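# Debiased MDI Can Be More Biased Than MDI

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean Decrease Impurity (MDI) gives positive importance to features that carry no information. Li, Wang, Basu, Kumbier and Yu quantified this bias by its supremum over all trees with at least $m$ samples per leaf, and proposed an out-of-bag correction, MDI-oob. We ask how large the same supremum is for the correction. For $n$ in-bag samples, $p$ independent features and Gaussian noise, we show that it has exact order
$$L\,\log^{3/2}\big(e+\min\{p,\ nL/m\}\big),\qquad L=\min\{1,(\log p)/m\},$$
whenever $p\ge n$ or $m\le p^{1-\delta}$. The corresponding quantity for MDI is $O(L)$. So the correction never improves the order of the worst-case bias in this range, and it can worsen it by an unbounded factor. There are trees on which the MDI of a noisy feature tends to zero while its expected MDI-oob tends to infinity. We also show that centering the out-of-bag responses in every node makes the scores of all noisy features tend to zero at a nearly parametric rate, however the tree was chosen.

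## 1 Introduction

MDI is the default feature importance in many implementations of Random Forests. It is computed on the samples that were used to grow the tree, and so it rewards splits that only fit noise [14].

Li et al. [9] studied this problem in two steps. First, they bounded the total MDI of the noisy features, uniformly over trees with leaf size at least $m$ and depth at most $d$, by a multiple of $d\log(np)/m$. They also gave a lower bound of order $(\log p)/m$ for sufficiently large $m$. Second, they wrote MDI as a covariance between the response and the feature contributions of Saabas [12], and evaluated that covariance on out-of-bag samples. They called the result MDI-oob and supported it by simulations.

In this paper we apply the criterion of the first step to the method of the second. One would expect a small answer, since held-out evaluation usually protects against any amount of overfitting. We find the opposite. For example, suppose that $p\ge n$ grows polynomially with $n$. Leaves of size $m\gg\log n$ make the bias of MDI vanish for all trees. The bias of MDI-oob vanishes for all trees if and only if $m\gg\log^{5/2}n$.

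The reason is that a tree can overfit the positions of the samples as well as their responses. The feature contributions are centered under the in-bag distribution, and a fresh point can pass through the tree very differently from an in-bag point.

### 1.1 Related works

Large-sample properties of MDI are studied in [8, 13]. Zhou and Hooker [16] proposed a different held-out score and proved that it has mean zero for noisy features. Loecher [10] compared the out-of-bag corrections within one family of penalized impurities. Simulations in [18] show that the ranking of noisy features by MDI-oob depends on their correlations. We know of no earlier upper or lower bound on the order of the bias of MDI-oob.

The mismatch between the volume of a cell and its share of the sample has appeared in other settings:

- Phelps et al. [11] show that it biases the class prevalence predicted by a tree.
- Random point sets in high dimension have large empty boxes [4]. We need nearly empty boxes that can be reached without creating any small leaf.
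- Wager and Walther [15] prove uniform concentration of leaf averages for trees with roughly balanced splits. Our extremal trees are very unbalanced.

Our proofs use several standard tools: the orthogonal expansion of a tree in decision stumps [1, 6], counting whole trees (see, e.g., [17]), sample compression [7], and Burkholder's inequality [2]. The $O(L)$ bound for MDI follows from such counting, and serves here as a lemma and a benchmark.

### 1.2 Organization

Section 2 states the order of the worst-case bias of MDI-oob. Section 3 expresses the bias as an in-bag covariance and analyzes a centered score. Section 4 discusses limitations and open questions. The proofs of both theorems are in the Appendix.

## 2 Understanding the feature selection bias of MDI-oob

### 2.1 Background and notations

Let $Y=\phi(X_S)+\epsilon$, where $X\in[0,1]^p$ has law $P$, the set $S\subset[p]$ is fixed, and $\epsilon\sim\mathcal N(0,1)$ is independent of $X$. Features outside $S$ are *noisy*. As in Theorem 1 of [9], trees are grown on subsamples. We therefore have an in-bag sample $\mathcal D=(\mathbf x_i,y_i)_{i\le n}$ and an independent out-of-bag sample $(\mathbf x_i',y_i')_{i\le n'}$, both i.i.d.

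Let $\mathcal T_n(m)$ be the set of axis-aligned binary trees with at least $m$ in-bag points in every leaf. A node $t$ has a box $R_t$, an in-bag count $N(t)$ and an in-bag mean response $\mu(t)$. We write $P(t)=P(R_t)$ and $P_n(t)=N(t)/n$. An inner node splits on feature $v(t)$ into a left child $t^-$ and a right child $t^+$. Put
$$q_t=\frac{P(t^-)}{P(t)},\qquad \hat q_t=\frac{N(t^-)}{N(t)},\qquad f_t=\big(\mu(t^-)-\mu(t^+)\big)\big(\mathbf 1_{R_{t^-}}-\hat q_t\mathbf 1_{R_t}\big).$$
Thus $f_t(x)$ is the change in the node mean as $x$ passes through $t$. The contribution of feature $k$ is $f_{T,k}=\sum_{v(t)=k}f_t$. Following [9],
$$\mathrm{MDI}(k,T)=\frac1n\sum_{i\le n}f_{T,k}(\mathbf x_i)y_i,\qquad \text{MDI-oob}(k,T)=\frac1{n'}\sum_{i\le n'}f_{T,k}(\mathbf x_i')y_i'.$$

We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_r$ for the inner product and norms of the in-bag empirical measure. Under this measure the $f_t$ are centered and orthogonal. Let $I_0(T)$ be the set of nodes that split on noisy features. The quantity bounded in [9] is
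$$G_0(T)=\sum_{k\notin S}\mathrm{MDI}(k,T)=\sum_{t\in I_0(T)}\|f_t\|_2^2 .$$

### 2.2 Finite sample bias of MDI-oob

For a tree chosen from $\mathcal D$, the conditional mean of $\text{MDI-oob}(k,T)$ is $B_k(T)=\int f_{T,k}\,\phi\,dP$. It can have either sign, so we define
$$G_0^{\rm oob}(T)=\sum_{k\notin S}|B_k(T)|.$$
We work under three assumptions.

(A1) $X$ is uniform on $[0,1]^p$.

(A2) $|\phi|\le M$, where $M\ge1$.

(A3) $p\ge2$, $n\ge2m$, and either $n\le p$ or $m\le p^{1-\delta}$, for a fixed $\delta\in(0,1/3]$.

Positive constants $c,C$ depend only on $M$ and $\delta$, and may change from line to line.

**Fact 1.** *Let $\bar\phi(t)$ be the average of $\phi$ over $R_t$. For $k\notin S$,*
$$B_k(T)=\sum_{v(t)=k}\bar\phi(t)\int f_t\,dP,\qquad \int f_t\,dP=P(t)(q_t-\hat q_t)\big(\mu(t^-)-\mu(t^+)\big).$$

Indeed, on $R_t$ the function $f_t$ depends only on $x_k$, while $\phi$ depends only on $x_S$. So bias arises when errors in the split proportions line up with errors in the node means. Our main result determines how far this can go. Put
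$$L=\min\Big\{1,\frac{\log p}{m}\Big\},\qquad W=\frac{nL}{m},\qquad \Lambda=\log\big(e+\min\{p,W\}\big).$$

**Theorem 1.** *Assume (A1)–(A3).*

*(i) We have*
$$\mathbb E\sup_{T\in\mathcal T_n(m)}G_0^{\rm oob}(T)\le CL\Lambda^{3/2},\qquad \mathbb E\sup_{T\in\mathcal T_n(m)}G_0(T)\le CL.$$

*(ii) If $S=\emptyset$ and $\phi\equiv1$, then*
$$\mathbb E\sup_{T\in\mathcal T_n(m)}G_0^{\rm oob}(T)\ge cL\Lambda^{3/2}.$$

*(iii) In the setting of (ii), suppose that $\Lambda\ge C$. For any prescribed feature $k$ there is a tree $\hat T\in\mathcal T_n(m)$, computed from $\mathcal D$ alone, such that*
$$\mathbb E\,\text{MDI-oob}(k,\hat T)\ge cL\Lambda^{3/2}\qquad\text{and}\qquad \mathrm{MDI}(k,\hat T)\le Le^{-c\Lambda}\ \text{ almost surely}.$$

*Proof Sketch.* For the lower bound, take a slab of relative volume about $L$ and mark a few points in it. By searching over the features, we find splits that each remove $m$ points, unusually many of which are unmarked points of the slab. These splits clear the slab of all unmarked points while losing only a constant fraction of its volume. The marked points are arranged so that about $\Lambda$ further splits move the node mean alternately up and down by about $\sqrt\Lambda$, along a path that keeps a constant share of the volume. All the upward moves are made on feature $k$.

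For the upper bound, the population and in-bag distributions on the leaves are within squared Hellinger distance $O(L)$. Where they disagree, the feature contributions are $O(\Lambda^{3/2})$ in mean square. ∎

With no restriction on the leaf size ($m=1$), the worst-case bias of MDI-oob has order $\log^{3/2}\min\{n,p\}$, although MDI can never exceed the sample variance. At the other end, $\Lambda$ is bounded once $m\ge\sqrt{n\log p}$. The bias in (iii) is an expectation for one fixed feature, so averaging such trees into a forest does not reduce it.

**Remark 1 (centered responses).** Centering $Y$ once does not help. In the proof of (iii), the upward moves use feature 3 and the downward moves use feature 4. Take $\phi(x)=\operatorname{sign}(1/2-x_4)$, so that $\mathbb EY=0$. Split first at $x_4=1/2$. With probability at least $1/2$ both children have at least $n/3$ points, and we then run the construction in the rescaled left child. For $\Lambda\ge C$ this again gives $\mathbb EB_3\ge cL\Lambda^{3/2}$.

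In this model, pruning the last stage of the construction changes the signed sum $\sum_{k\notin S}B_k$ by exactly $B_3$. So the supremum of $|\sum_{k\notin S}B_k|$ has the same order.

**Remark 2 (classification).** For $Y\in\{0,1\}$ with one-hot encoding, MDI-oob is the out-of-bag average of $f_{T,k}(\mathbf x_i')(2y_i'-1)$. Parts (i) and (iii) then hold with $\Lambda$ in place of $\Lambda^{3/2}$, taking $\mathbb P(Y=1\mid X)=3/4$ in (iii). The changes to the proof are listed at the end of the Appendix.

## 3 MDI-oob centered in every node

### 3.1 A characterization of the bias

Let $w$ be the function equal to $P(\ell)/P_n(\ell)$ on each leaf $\ell$. Let
$$H(T)^2=\|\sqrt w-1\|_2^2=\sum_\ell\big(\sqrt{P(\ell)}-\sqrt{P_n(\ell)}\big)^2,$$
and let $\mathcal G(T)$ be the set of all signed sums $g=\sum_{t\in I_0(T)}\pm f_t$.

**Proposition 1.** *We have $G_0^{\rm oob}(T)\le M\max_{g\in\mathcal G(T)}\int g\,dP$. For every $g\in\mathcal G(T)$,*
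$$\int g\,dP=\langle g,w-1\rangle\le H(T)\Big(\sqrt{G_0(T)}+\|g\|_{L^2(P)}\Big).$$

*Proof.* The first claim follows from Fact 1. The identity holds because $g$ is constant on leaves and $\langle g,1\rangle=0$. For the inequality, write $w-1=(\sqrt w-1)(1+\sqrt w)$ and apply Cauchy–Schwarz, using $\|g\|_2^2=G_0(T)$ and $\|g\sqrt w\|_2=\|g\|_{L^2(P)}$. ∎

MDI is the in-bag covariance of $f_{T,k}$ with the response. When $\phi\equiv1$, the same computation shows that the bias of MDI-oob is the in-bag covariance of $f_{T,k}$ with $w$. The tree can overfit either of them.

### 3.2 Centering the out-of-bag responses

Since each $f_t$ has in-bag mean zero, MDI does not change if the responses are centered within each node. Out of bag, this centering matters. Let $\mu'(t)$ be the out-of-bag mean response in $R_t$, and define
$$\text{MDI-c}(k,T)=\frac1{n'}\sum_{v(t)=k}\ \sum_{i:\,\mathbf x_i'\in R_t}f_t(\mathbf x_i')\big(y_i'-\mu'(t)\big).$$

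**Theorem 2.** *Assume (A1)–(A3). For every tree $T$ chosen from $\mathcal D$ and every $k\notin S$, we have $\mathbb E[\text{MDI-c}(k,T)\mid\mathcal D]=0$. Moreover,*
$$\mathbb E\sup_{T\in\mathcal T_n(m)}\mathbb E\Big[\sum_{k\notin S}\text{MDI-c}(k,T)^2\ \Big|\ \mathcal D\Big]\le\frac{CL\Lambda^3}{n'}.$$

The zero mean rests on the same observation as the result of Zhou and Hooker [16]. The new part is the second-moment bound, which holds uniformly over trees. If $n'\asymp n$, it shows that the scores of all noisy features are simultaneously $O_{\mathbb P}(n^{-1/2}\log^{3/2}n)$. This is true for a single tree, for arbitrarily large $p$, and in particular for the tree of Theorem 1(iii).

## 4 Discussion and future directions

Judged by the criterion that Li et al. applied to MDI, MDI-oob has bias of order $L\Lambda^{3/2}$, against $O(L)$ for MDI. Centering in every node removes this bias.

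*Relationship to greedy trees.* Like Theorem 1 of [9], our Theorem 1 concerns a supremum over trees. The upper bounds apply to subsampled CART. The lower bounds use trees built for the purpose, with unoptimized constants, and we do not claim that CART attains them. They therefore do not conflict with the simulations in [9]. They show that any guarantee favoring MDI-oob over MDI in order of magnitude needs more information than (A1)–(A3) and the leaf size.

*Future directions.* We have not treated bootstrap samples, or dependence among the relevant features, which [9] allows. The exact order also remains open when $n>p$ and $m\ge p^{1-o(1)}$.

## References

[1] A. Agarwal, A. Kenney, Y. S. Tan, T. Tang and B. Yu. MDI+: A flexible random forest-based feature importance framework. arXiv:2307.01932.

[2] D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.* 12, 1984.

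[3] T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed., Chapter 11. Wiley, 2006.

[4] A. Hinrichs, D. Krieg, R. Kunsch and D. Rudolf. Expected dispersion of uniformly distributed points. *J. Complexity* 61, 2020.

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.

[6] J. Klusowski and P. Tian. Large scale prediction with decision trees. arXiv:2104.13881.

[7] N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.

[8] J. Li and O. Melikechi. Just add noise: Debiasing tree-based variable importance in mixed data. arXiv:2609.14083.

[9] X. Li, Y. Wang, S. Basu, K. Kumbier and B. Yu. A debiased MDI feature importance measure for random forests. *NeurIPS*, 2019.

[10] M. Loecher. From unbiased MDI feature importance to explainable AI for trees. arXiv:2003.12043.

[11] N. Phelps, D. Lizotte and D. Woolford. Analyzing decision tree bias towards the minority class. arXiv:2501.04903.

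[12] A. Saabas. Interpreting random forests. Blog post, 2014.

[13] E. Scornet. Trees, forests, and impurity-based variable importance. arXiv:2001.04295.

[14] C. Strobl, A.-L. Boulesteix, A. Zeileis and T. Hothorn. Bias in random forest variable importance measures. *BMC Bioinformatics* 8, 2007.

[15] S. Wager and G. Walther. Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.

[16] Z. Zhou and G. Hooker. Unbiased measurement of feature importance in tree-based methods. arXiv:1903.05179.

[17] Z. Xu, S. Ghosh and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340.

[18] When independent noise outranks correlated signal: Max-selection bias in random forests. arXiv:2612.38959.

## Appendix: Proofs

Throughout, $Z\ge1$ denotes a function of $\mathcal D$ that does not depend on the tree and satisfies $\mathbb EZ^j\le C_j$ for every $j$. It may change from line to line. All trees have nonempty leaves, and we ignore the null event of tied coordinates. Assumption (A3) gives $m\le p$ and $1/L\le2m$.

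Call a tree *anchored* if each threshold $z$ is the split coordinate of an in-bag point in the node, called its anchor. We allow the left child to be either $\{x_k\le z\}$ or $\{x_k<z\}$.

In any tree, each threshold can move between its two neighboring sample values in the node without changing the partition of the sample. The volume of each leaf is affine in each threshold separately. Hence, for a function $h$ with given values on the leaves, $\int h\,dP$ is largest at an anchored tree. Applying this to $h=g$ and $h=g^2$, **it suffices to bound $\int g\,dP$ and $\int g^2dP$ for anchored trees.**

**Lemma 1.** *Simultaneously for all $K$ and all anchored trees with $K$ leaves,*
$$G_0(T)+H(T)^2\le Z\,\frac Kn\log\frac{epn}{K}.$$

*Proof.* Put $h_K=K\log(epn/K)\ge K$. We show that, for each $K$ and $x\ge0$, the bound $nG_0+nH^2\le C(h_K+x)$ holds for all such trees with probability at least $1-Ce^{-x}$. Taking $x=zh_K$ and summing over $K$ then gives an exponential tail for $Z$.

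*The term $G_0$.* A *plan* consists of a tree shape, a feature for each inner node and a size for each leaf. There are at most $(4p)^K\binom nK\le e^{Ch_K}$ plans. A plan and the features determine the partition of the sample.

Fix a plan, and write $f_t=f_t^\epsilon+f_t^\phi$ according to $y_i=\epsilon_i+\phi(\mathbf x_i)$. Given the features, $n\sum_t\|f_t^\epsilon\|_2^2$ is chi-squared with $K-1$ degrees of freedom.

For $f_t^\phi$, condition on the relevant features and reveal the splits of the sample one at a time, parents first. Suppose that $t$ splits on a noisy feature $k$. Permuting the $k$th coordinates of the points in $t$ preserves the law of the data and all earlier splits. So the smaller child is a uniformly random subset of $t$ of a prescribed size $a$.

Let $\xi$ be the sum over this child of the values $\phi(\mathbf x_i)$, centered at their mean in $t$. Then $n\|f_t^\phi\|_2^2\le2\xi^2/a$. By Hoeffding's inequality for sampling without replacement [5], $\xi$ is conditionally sub-Gaussian with variance proxy $aM^2$. Hence $e^{\xi^2/(4aM^2)}$ has conditional mean at most $\sqrt2$, and
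$$\mathbb E\exp\Big(\frac n{8M^2}\sum_{t\in I_0(T)}\|f_t^\phi\|_2^2\Big)\le2^{K/2}.$$
Exponential Markov inequalities and a union bound over plans give the bound on $G_0$.

*The term $H$.* Describe an anchored tree by the index set $I$ of its anchors and by a code. The code lists the shape, the features, the choices of $\le$ or $<$, and the number of anchors in each leaf. There are at most $(en/K)^K(32p)^K\le e^{Ch_K}$ descriptions.

The code and $(\mathbf x_i)_{i\in I}$ determine the thresholds from the root down. Each threshold is the largest coordinate of an anchor sent left, or the smallest coordinate of an anchor sent right.

Fix a description and condition on its anchors. The leaf counts $N^*(\ell)$ of the other $n^*=n-|I|$ points are multinomial. There are at most $(2en/K)^K$ count vectors. By the method of types [3], each has probability at most $e^{-n^*\mathrm{KL}}$, where $\mathrm{KL}$ is the divergence of $(N^*(\ell)/n^*)_\ell$ from $(P(\ell))_\ell$.

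A union bound gives $n^*\mathrm{KL}\le Ch_K+x$ for all descriptions, with probability at least $1-e^{-x}$. Squared Hellinger distance is at most $\mathrm{KL}$, so the triangle inequality gives
$$\sqrt n\,H\le\sqrt{n^*\mathrm{KL}}+2\sqrt{|I|}.$$
Since $|I|<K$, the lemma follows. ∎

For $T\in\mathcal T_n(m)$ we have $K\le n/m$. We also have $G_0\le\|y\|_2^2$ and $H^2\le2$. Since $m\le p$, we can fix a variable $Z_1$ of the type $Z$ such that, for all anchored $T\in\mathcal T_n(m)$,
$$G_0(T)+H(T)^2\le Z_1L.\tag{1}$$

**Lemma 2.** *If $1\le W\le p$, then $|\mu(t)|\le Z\sqrt\Lambda$ for all nodes $t$ of all anchored trees in $\mathcal T_n(m)$.*

*Proof.* It suffices to bound the mean of $\epsilon_i^2$ over $t$ by $Z\Lambda$. By Jensen's inequality, this mean is at most
$$4\log\Big(\frac1n\sum_{i\le n}e^{\epsilon_i^2/4}\Big)+4\log\frac1{P_n(t)}.$$
The first term has an exponential upper tail. This settles the case $P_n(t)\ge1/(4Z_1W^2)$.

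Now suppose that $P_n(t)<1/(4Z_1W^2)$. Since $P_n(t)\ge m/n=L/W$, we get $Z_1L<1/(4W)$. In particular, $L=(\log p)/m$.

Let $s$ be the last ancestor of $t$ with $P_n(s)\ge1/W$. The next node on the path has fewer than $n/W=m/L$ points. Every later split removes at least $m$ points, and at least $m$ remain in $t$. So there are at most $1/L$ splits between $s$ and $t$.

Let $F$ be the set of features used by these splits. Let $Q\supset R_t$ be the box that has the sides of $R_t$ in the coordinates in $F$, and the side $[0,1]$ elsewhere. Outside $F$ the sides of $R_t$ and $R_s$ agree, so $P(t)\ge P(Q)P(s)$.

Every node $u$ is a union of leaves, so $|\sqrt{P(u)}-\sqrt{P_n(u)}|\le H(T)$. By (1),
$$P(s)\ge\frac1{4W},\qquad P(t)\le2P_n(t)+2Z_1L\le4Z_1WP_n(t).$$
Round the sides of $Q$ outward to multiples of $1/n$. The resulting box $Q'$ satisfies
$$nP(Q')\le16Z_1W^2N(t)+2/L\le20Z_1W^2N(t).\tag{2}$$

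Since $n=Wm/L\le2p^3$, the box $Q'$ belongs to a deterministic family of at most $(p(n+1)^2)^{1/L}\le e^{Cm}$ boxes. For each fixed member of this family,
$$\mathbb E\exp\Big(\frac14\sum_{\mathbf x_i\in Q'}(\epsilon_i^2-8\log W)_+\Big)\le\exp\big(\sqrt2\,nP(Q')/W^2\big).$$
By a union bound, all members satisfy
$$\sum_{\mathbf x_i\in Q'}(\epsilon_i^2-8\log W)_+\le CnP(Q')/W^2+Zm.$$
Together with (2), this gives $\sum_{\mathbf x_i\in R_t}\epsilon_i^2\le(8\log W+Z)N(t)$. ∎

**Lemma 3.** *For all anchored $T\in\mathcal T_n(m)$ and all $g\in\mathcal G(T)$, we have $\int g^2dP\le ZL\Lambda^3$.*

*Proof.* Put $\rho=(\sqrt w-1)^2$. Then $w\le2+2\rho$ and $\|\rho\|_1=H^2$. By (1), it suffices to show that $\langle g^2,\rho\rangle\le ZL\Lambda^3$.

*Case $W\le p$.* We show that $\|g\|_\infty\le Z\Lambda^{3/2}$. Let $t_0,t_1,\dots$ be the path from the root to a leaf. Put $N_i=N(t_i)$ and $d_i=|\mu(t_{i+1})-\mu(t_i)|$. On this leaf, $|g|\le\sum_{t_i\in I_0(T)}d_i$.

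A direct computation gives
$$d_i^2=n\|f_{t_i}\|_2^2\Big(\frac1{N_{i+1}}-\frac1{N_i}\Big).$$
By Cauchy–Schwarz, the terms with $N_{i+1}\ge nL$ contribute at most $\sqrt{G_0(T)/L}\le Z$. If $W\le1$, these are all the terms.

Otherwise Lemma 2, applied to both children of $t_i$, gives
$$d_i\le Z\sqrt\Lambda\,\Big(1-\frac{N_{i+1}}{N_i}\Big)\le Z\sqrt\Lambda\,\min\Big\{1,\log\frac{N_i}{N_{i+1}}\Big\}.$$
At most one step crosses the size $nL$, and the later sizes lie in $[m,nL)$. So the remaining terms contribute at most $Z\sqrt\Lambda(1+\log W)$.

*Case $W>p$.* We first bound $\|w\|_2$. Any $j$ leaves of $T$ are also leaves, with the same boxes, of an anchored tree with at most $(2p+1)j$ leaves. To see this, keep the $j-1$ splits that separate the chosen leaves. For each chosen leaf and each coordinate, also keep the last splits on its path that bound the coordinate from above and from below. Collapse every subtree that has no chosen leaf, and bypass all the other splits.

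Put $e_\ell=(nP(\ell)-2N(\ell))_+$, so that $e_\ell\le2(\sqrt{nP(\ell)}-\sqrt{N(\ell)})^2$. Apply Lemma 1 to the reduced tree of the $j$ leaves with the largest $e_\ell$. It shows that the $j$th largest value is at most $Zp\log(epn/j)$. Therefore
$$\|w\|_2^2=\frac1n\sum_\ell\frac{(nP(\ell))^2}{N(\ell)}\le8+\frac2n\sum_\ell e_\ell^2\le Zp^4 .$$
Since $\rho\le1+w$, we get $\|\rho\|_2\le Zp^2$.

Let $r=2+\log p$. By interpolation and $1/L\le2p$,
$$\|\rho\|_{r/(r-1)}\le\|\rho\|_1^{1-2/r}\|\rho\|_2^{2/r}\le ZL.$$

Under the in-bag measure, the node means along the path of a random point form a martingale, and $g$ is its transform by predictable multipliers in $\{-1,0,1\}$. Burkholder's inequality [2] states that such a transform increases the $L^u$ norm by a factor of at most $u-1$, for $u\ge2$. Gaussian moment bounds give $\|y\|_{2r}\le Z\sqrt r$. Hence
$$\|g\|_{2r}\le2r\|y\|_{2r}\le Zr^{3/2}.$$
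Hölder's inequality now gives $\langle g^2,\rho\rangle\le ZLr^3$, and $r\le C\Lambda$ in this case. ∎

### Proof of the upper bound in Theorem 1

For anchored trees, Proposition 1, (1) and Lemma 3 give $\int g\,dP\le ZL\Lambda^{3/2}$. This extends to all trees by the reduction above, and Proposition 1 turns it into the bound on $G_0^{\rm oob}$. The quantity $G_0$ does not change when a tree is anchored, so (1) bounds it. Taking expectations proves (i). ∎

### Proof of Theorem 2

Condition on $\mathcal D$. Since the centered responses sum to zero in each node, the term of node $t$ in $n'\cdot\text{MDI-c}$ equals
$$\zeta_t=\big(\mu(t^-)-\mu(t^+)\big)\sum_{\mathbf x_i'\in R_t}\big(\mathbf 1_{R_{t^-}}(\mathbf x_i')-q_t\big)\big(y_i'-\mu'(t)\big).$$
Reveal all out-of-bag responses, and then route the out-of-bag points one node at a time, parents first. At a node $t\in I_0(T)$, given the past, the points go left independently with probability $q_t$. So these $\zeta_t$ are martingale differences, which proves the first claim. Also,
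$$\mathbb E[\zeta_t^2\mid\mathcal D]\le n'(M^2+1)P(t)q_t(1-q_t)\big(\mu(t^-)-\mu(t^+)\big)^2\le n'(M^2+1)\int f_t^2\,dP.$$
The sum $\sum_{t\in I_0(T)}\int f_t^2dP$ is the average of $\int g^2dP$ over all choices of signs. Orthogonality of the $\zeta_t$ and Lemma 3 finish the proof. ∎

### Proof of Theorem 1(iii)

By symmetry, take $k=3$. Both $p$ and $W$ exceed a large constant. If $n\le p$, then $W\ge1$ gives $m^2\le p\log p$, so $m\le p^{2/3}$. Thus $m\le p^{1-\delta}$ in either case of (A3). Set
$$\lambda=\Big\lceil\frac{\delta Lm}8\Big\rceil,\quad J=\Big\lfloor\min\Big\{\frac n{2m},\,p^{1-\delta/2}\Big\}\Big\rfloor,\quad b=Jm,\quad a=\Big\lfloor\frac{\lambda J}{40}\Big\rfloor,\quad \kappa=\frac am .$$
Then $1\le\lambda\le m$, $e^{2\lambda}\le e^2p^{\delta/4}$, and $cLJ\le\kappa\le LJ$. It follows that $\kappa\ge c\min\{W,p^{\delta/2}\}$. So $\kappa$ and $J$ are large, and
$$\log\kappa\ge c\Lambda,\qquad a/b\ge cL.\tag{3}$$

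Split at order statistics of $X_1$ to obtain $\lfloor n/b\rfloor-1\ge n/(3b)$ blocks of $b$ points. The remaining points form a leaf. In each block we carry out the three steps below. If Step 1 or Step 2 fails, the block is left as a leaf.

**Step 1: marking points.** Let $A$ consist of the $a$ points of the block with the smallest values of $X_2$. Put $s=\lfloor\frac14\log_4\kappa\rfloor$ and $\tau=\frac12\sqrt{\log\kappa}$. For $1\le i\le s$, choose a set $V_i\subset A$ of $4^{s-i}m$ points satisfying:

- $x_3\in(\frac{i-1}{2s},\frac i{2s}]$, $x_4>\frac12$ and $\epsilon\in[-2\tau,-\tau]$, if $i$ is odd;
- $x_4\in(\frac{i-1}{2s},\frac i{2s}]$, $x_3>\frac12$ and $\epsilon\in[\tau,2\tau]$, if $i$ is even.

For large $\kappa$ we have $\mathbb P(\tau\le\epsilon\le2\tau)\ge\kappa^{-1/4}$. So the number of eligible points for each $i$ is binomial with mean at least $m\kappa^{3/4}/(4s)$, while we need at most $m\kappa^{1/4}$. By Chernoff's inequality, all the sets exist with probability at least $1/2$. Put $V=\bigcup_iV_i$ and $U=A\setminus V$.

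**Step 2: removing $U$.** Put $D=4e\lambda J$, and for $1\le u\le a$ let
$$j(u)=\min\Big\{u,\Big\lceil\frac{\lambda}{\log(D/u)}\Big\rceil\Big\}\le\lambda .$$
Starting with the block as the current node, inspect features $5,\dots,p$ in turn. Suppose that the current node contains $u\ge1$ points of $U$. Accept a feature if the $m$ lowest points of the node in that feature include no point of $V$ and at least $j(u)$ points of $U$. In that case, split at the $m$th order statistic, make the left child a leaf, and continue in the right child. The step succeeds when no point of $U$ remains.

*Number of splits.* Every accepted split, except possibly the last, satisfies $\sum_{v=u-j(u)+1}^u\log(D/v)\ge\lambda$. These ranges of $v$ are disjoint. So the number of splits is at most
$$1+\frac1\lambda\sum_{v=1}^a\log\frac Dv\le1+\frac a\lambda\log\frac{eD}a\le1+\frac J{40}\log(160e^2)\le\frac J4 .$$
The current node therefore always has at least $3b/4$ points.

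*Probability of acceptance.* Each feature is inspected once, so its $m$ lowest points form a uniformly random subset of the current node. This subset avoids $V$ with probability at least $(1-2a/b)^m\ge e^{-\lambda}$.

Condition on this event, and draw the subset sequentially. Divide the first draws into $j=j(u)$ batches of size $\lfloor m/j\rfloor\ge m/(2\lambda)$. Suppose that at least $i-1$ points of $U$ have been drawn before batch $i$. Then at least $i$ have been drawn after it with probability at least
$$1-\Big(1-\frac{u-i+1}b\Big)^{m/(2\lambda)}\ge\frac{u-i+1}{4\lambda J}.$$
Since $u(u-1)\cdots(u-j+1)\ge(u/e)^j$, the probability of acceptance is at least
$$e^{-\lambda}(u/D)^{j(u)}\ge e^{-2\lambda}u/D .$$
With an unlimited supply of features, the expected number inspected would thus be at most
$$e^{2\lambda}D\sum_{u\le a}\frac1u\le Cp^{1-\delta/4}\log^2p\le\frac{p-4}2 .$$
By Markov's inequality, Step 2 succeeds with conditional probability at least $1/2$.

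*Remaining volume.* Now split on $X_2$ at the $a$th order statistic of the original block. The left child, which we call $t_*$, contains exactly the points of $V$. The right child has at least $3b/4-a\ge m$ points.

All decisions so far depend only on $(X_3,X_4,\epsilon)$ and on ranks. These are the ranks of $X_1$ in the sample, of $X_2$ in the block, and of each inspected feature in the node where it was inspected. Given this information, the order statistics of the different features are independent and have their usual laws.

The $X_1$ side of $t_*$ has mean length $b/(n+1)$, and its $X_2$ side has mean length $a/(b+1)$. An accepted split of a node with $N$ points keeps a mean fraction $(N+1-m)/(N+1)$ of its volume. These fractions telescope to at least $3/4$. Hence
$$\mathbb E\big[P(t_*)\mathbf 1\{\text{Steps 1 and 2 succeed}\}\big]\ge\frac14\cdot\frac34\cdot\frac b{n+1}\cdot\frac a{b+1}\ge\frac{ca}n.\tag{4}$$

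**Step 3: alternating splits.** Starting from $t_*$, for $i=1,\dots,s-1$, split the current node at the threshold $i/(2s)$. Use $X_3$ if $i$ is odd and $X_4$ if $i$ is even, and continue in the right child. The left child contains exactly $V_i$, and the last right child contains $V_s$. This completes a tree $\hat T\in\mathcal T_n(m)$.

At each of these nodes $t$,
$$P(t)\ge P(t_*)/4,\qquad q_t\le2/s\le1/4,\qquad \hat q_t\ge3/4 .$$
For odd $i$ we have $\mu(t^-)\le1-\tau$. At least three quarters of the points in $t^+$ belong to $V_{i+1}$, so $\mu(t^+)\ge1+\frac34\tau-\frac14\cdot2\tau\ge1$. By Fact 1, each odd split adds at least $P(t_*)\tau/8$ to $B_3(\hat T)$.

Feature 3 is used nowhere else. Summing (4) over the blocks and using (3), we obtain
$$\mathbb EB_3(\hat T)\ge c\,\frac ab\,s\tau\ge cL\Lambda^{3/2}.$$

Finally, the splits below $t_*$ reduce the sum of squares by at most $\sum_{i\in V}\epsilon_i^2\le m\kappa^{1/4}\log\kappa$. There are at most $n/b$ blocks, so
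$$\mathrm{MDI}(3,\hat T)\le\frac{\kappa^{1/4}\log\kappa}J\le L\kappa^{-1/2}\le Le^{-c\Lambda}.\qquad∎$$

### Proof of Theorem 1(ii)

Part (iii) covers the case $\Lambda\ge C$, so it remains to prove the lower bound $cL$. Split on $X_1$ into blocks with sizes in $[2m,4m)$, and condition on the values of $X_1$.

Consider a block of size $b$, and put $\hat q=m/b$ and $x=\sqrt L/9$. For $k\ge2$, let $q_k$ be the $m$th order statistic of $X_k$ in the block, and let $A_k$ be the set of its $m$ lowest points. Call $k$ *good* if $q_k\le\theta:=\hat q-x$.

A $\mathrm{Bin}(b,\hat q)$ variable has median $m$, and $\theta(1-\theta)\ge1/10$. Applying Cauchy–Schwarz to the likelihood ratio of the two binomial laws gives
$$\mathbb P(k\text{ is good})=\mathbb P(\mathrm{Bin}(b,\theta)\ge m)\ge\frac14\Big(1+\frac{x^2}{\theta(1-\theta)}\Big)^{-b}\ge\frac1{4\sqrt p}.$$
By the Paley–Zygmund inequality, with probability at least $c$ there are at least
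$$r=\big\lceil\min\{\sqrt p,\ e^{m/16}\}/16\big\rceil$$
good features. Select the first $r$ of them.

Ranks are independent of order statistics, so the corresponding sets $A_k$ are independent uniform $m$-subsets of the block. Two of them share more than $3m/4$ points with probability at most $e^{-m/8}$ [5]. With probability at least $1/2$, no pair does.

Condition on the features and on these events. Let $\Delta_k$ be the right mean minus the left mean for the split at $q_k$. The $r$ variables $\Delta_k$, together with $0$, form a centered Gaussian family whose pairwise $L^2$ distances are at least $(2m)^{-1/2}$. Sudakov's minoration gives
$$\mathbb E\max_k(\Delta_k)_+\ge c\sqrt{\log(r+1)/m}\ge c\sqrt L .$$

Split the block on the maximizing feature if the maximum is positive, and leave it unsplit in all other cases. By Fact 1, this adds at least $x\max_k(\Delta_k)_+$ times the volume of the block to $\sum_{k\ge2}B_k$. The volumes of the blocks sum to one, so $\mathbb E\sum_{k\ge2}B_k\ge cL$. ∎

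### Proof of Remark 2

Fact 1 holds with $2\phi-1$ in place of $\phi$, where $\phi=\mathbb P(Y=1\mid X_S)$. In Lemma 1, condition also on the labels and apply the sampling argument directly to them. Lemma 2 is replaced by $|\mu(t)|\le1$, and we have $\|y\|_{2r}\le1$. Lemma 3 then holds with $\Lambda^2$ in place of $\Lambda^3$, which gives the upper bound $CL\Lambda$.

For the lower bound, require in Step 1 that $y=0$ in the odd groups and $y=1$ in the even groups. In Step 3, each odd split then has $\mu(t^+)-\mu(t^-)\ge3/4$, and $2\phi-1=1/2$. So $\tau$ is replaced by a constant, and the rest of the proof is unchanged. ∎
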